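# The Dispersion and Informativeness of Generalized Mallows Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generalized Mallows Model (GMM) draws a ranking around a central permutation $\sigma$, with one dispersion parameter per rank. We ask when more dispersion means less information about $\sigma$. Raising one parameter can increase the Kullback-Leibler divergence between two centers, and even in the one-parameter model a noisier ranking can be strictly more useful for a decision. We prove that if $\max_r\alpha_r\le\min_r\theta_r$, the GMM with dispersions $\vec\alpha$ is nevertheless at least as informative as the GMM with dispersions $\vec\theta$ under every *submodular* measure of information. This covers all $f$-divergences between two centers, as well as mutual information and the probability of recovering $\sigma$ under any prior, for any number of items and samples. We also show that a Mallows ranking with dispersion $\alpha$ can be converted exactly, without knowing $\sigma$, into a ranking from any GMM with all $\theta_r\ge\kappa\alpha$. The constant $\kappa=3.2336\ldots$ is optimal.

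## 1 Introduction

The Mallows model [15] and its stagewise generalization [5] describe an observed ranking as a noisy copy of a central permutation, and their dispersion parameters are usually read as noise levels. Some monotonicity results support this reading in the one-parameter model. The formula of [15] for pairwise marginals shows that each pair is inverted more often as the dispersion grows. Kleinberg and Raghavan [11] prove a similar statement for the quality of the top choice.

Meilă [16] recently showed how to compute the entropy, crossentropy and Kullback-Leibler (KL) divergence of GMMs in polynomial time. This invites a comparative question, which we have not found in the literature: *when does a more dispersed GMM carry less information about its center?* For a Gaussian location model, one adds independent noise and applies the data processing inequality. For rankings this argument fails already with three items (Example 2), and the KL divergence need not be monotone in the individual dispersions (Example 1).

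We give two answers, both valid for any number of items. If the two ranges of dispersions are ordered, then so is a large class of information measures. In particular, the sharper model is *more capable* in the sense of [12]. If the sharper model is a Mallows model and the dispersions are separated by a factor $3.2336\ldots$, then every decision problem is ordered, and no smaller factor suffices.

Section 2 defines the models and the measures of information. Section 3 builds up to the main result, Proposition 5. Section 4 obtains the sharp constant, Section 5 gives the counterexamples, and Section 6 discusses the scope of the results.

## 2 Background

### 2.1 Permutations and inversions

A permutation $\pi\in\mathbb S_n$ is a list $[\pi_1,\ldots,\pi_n]$ of the items $1,\ldots,n$, and $\pi^{-1}(a)$ is the rank of item $a$. We write $\mathrm{id}=[1,\ldots,n]$ and $\mathrm{rev}=[n,\ldots,1]$. Deleting $a$ from the list $\sigma$ gives $\sigma\setminus a$.

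Let $I_\sigma(\pi)$ be the set of item pairs that $\pi$ and $\sigma$ order differently, and let $d(\pi,\sigma)=|I_\sigma(\pi)|$. A function $S$ is *$\sigma$-decreasing* if $I_\sigma(\pi)\subseteq I_\sigma(\pi')$ implies $S(\pi)\ge S(\pi')$.

### 2.2 Generalized Mallows Models

We use the parametrization of [16]. Let $s_r(\pi|\sigma)$ count the items that follow $\pi_r$ in $\pi$ and precede it in $\sigma$. For $\vec\theta\in(0,1]^{n-1}$,

$$P_{\sigma,\vec\theta}(\pi)=\prod_{r=1}^{n-1}\frac{\theta_r^{s_r(\pi|\sigma)}}{Z_{n-r+1}(\theta_r)},\qquad Z_k(\theta)=1+\theta+\dots+\theta^{k-1}.\tag{1}$$

Thus item $a$ comes first with probability $\theta_1^{\sigma^{-1}(a)-1}/Z_n(\theta_1)$. The other items then follow a GMM with center $\sigma\setminus a$ and dispersions $\theta_{2:n-1}$. Relabeling the items reduces any statement about a single center to $\sigma=\mathrm{id}$.

When all dispersions equal $t$ we get the Mallows model $P_{\sigma,t}(\pi)=t^{d(\pi,\sigma)}/Z(t)$, with $Z(t)=\prod_{k\le n}Z_k(t)$. Its likelihood ratios

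$$\frac{P_{\tau,t}(\pi)}{P_{\sigma,t}(\pi)}=t^{\,d(\sigma,\tau)-2|I_\sigma(\pi)\cap I_\sigma(\tau)|}\tag{2}$$

can only grow when $I_\sigma(\pi)$ grows.

### 2.3 Measures of information

An *experiment* is a family $P=(P_\sigma)_{\sigma\in\mathbb S_n}$ of positive distributions on a finite set. Write $P_\bullet(y)$ for the likelihood vector of an outcome $y$, and $P_{\vec\theta}$ for the experiment (1). Following [8], let

$$D_\Phi(P)=\sum_y\Phi\big(P_\bullet(y)\big),$$

where $\Phi:(0,\infty)^{\mathbb S_n}\to\mathbb R$ is convex and positively homogeneous of degree one.

An experiment $Q$ is a *garbling* of $P$ if one Markov kernel $K$ satisfies $Q_\sigma=P_\sigma K$ for all $\sigma$. By Blackwell's theorem [2], this holds exactly when $D_\Phi(P)\ge D_\Phi(Q)$ for every such $\Phi$. Equivalently, $P$ is at least as good as $Q$ in every decision problem.

We call $D_\Phi$ *submodular* if also

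$$\Phi(u\vee v)+\Phi(u\wedge v)\le\Phi(u)+\Phi(v),$$

where $\vee,\wedge$ are the coordinatewise maximum and minimum. For smooth $\Phi$ this means $\partial_\sigma\partial_\tau\Phi\le0$ for $\sigma\ne\tau$. We write $P\succeq Q$ if $D_\Phi(P)\ge D_\Phi(Q)$ for every submodular $D_\Phi$.

It suffices to check this for smooth $\Phi$. Indeed, replace $\Phi(v)$ by $\mathbb E\,\Phi((\xi_\sigma v_\sigma)_\sigma)$, where $\xi$ has a smooth density supported near the all-ones vector. This preserves convexity, homogeneity and submodularity, and converges to $\Phi$ as the support shrinks.

The following measures are submodular. Here $\omega$ is any prior on $\mathbb S_n$.

- **The $f$-divergences between two centers**, including KL, total variation, squared Hellinger and $\chi^2$. Here $\Phi(v)=v_\tau\varphi(v_\sigma/v_\tau)$ with $\varphi$ convex. After smoothing, the mixed derivative is $-v_\sigma v_\tau^{-2}\varphi''\le0$.
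- **Minus the conditional entropy of $\sigma$.** Here $\Phi(v)=\sum_\sigma\omega_\sigma v_\sigma\ln(\omega_\sigma v_\sigma/\omega^Tv)$, with mixed derivatives $-\omega_\sigma\omega_\tau/\omega^Tv$.
- **The probability that the best list of $k$ guesses contains $\sigma$.** Here $\Phi(v)$ is the sum of the $k$ largest values $\omega_\sigma v_\sigma$. It equals $\int_0^\infty\min(k,|\{\sigma:\omega_\sigma v_\sigma>s\}|)\,ds$, and the integrand is submodular in $v$.

## 3 Monotonicity of information in the GMM family

We compare both GMMs with a Mallows model lying between them, one stage at a time. An exact simulation of the noisier ranking may not exist. We produce instead a ranking whose inversions are stochastically fewer, and show that a procedure designed for the noisier model can only benefit. Helpful changes to the data play a similar role in semirandom models [4].

### 3.1 A crossentropy bound

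**Proposition 1 (Mismatched scores).** *Let $\Phi$ be smooth, convex, homogeneous and submodular. Let $P,Q$ be experiments and set $S_\sigma(z)=\partial_\sigma\Phi(Q_\bullet(z))$. For every Markov kernel $K$ from the outcomes of $P$ to those of $Q$,*

$$D_\Phi(P)-D_\Phi(Q)\ \ge\ \sum_\sigma\big(\mathbb E_{P_\sigma K}[S_\sigma]-\mathbb E_{Q_\sigma}[S_\sigma]\big).\tag{3}$$

*Moreover, $S_\sigma(z)$ is a nonincreasing function of the ratios $Q_\tau(z)/Q_\sigma(z)$, $\tau\ne\sigma$.*

**Proof.** Convexity and Euler's identity give $\Phi(v)\ge\nabla\Phi(u)^Tv$, with equality at $v=u$. The equality yields $D_\Phi(Q)=\sum_\sigma\mathbb E_{Q_\sigma}[S_\sigma]$. Apply the inequality to $v=P_\bullet(y)$ and $u=Q_\bullet(z)$, multiply by $K(y,z)$, and sum to obtain (3).

The derivative $\partial_\sigma\Phi$ is homogeneous of degree zero, so we may divide its argument by $Q_\sigma(z)$. It is nonincreasing in the other coordinates by submodularity. $\square$

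For the conditional entropy, $S_\sigma$ is $\omega_\sigma$ times the log posterior of $\sigma$ under $Q$. In that case (3) is the statement that crossentropy is at least entropy.

### 3.2 Two properties of the Mallows model

Both proofs below use tools familiar from the connection between Mallows models and exclusion processes [1]: lattice paths in the first, and a product measure in the second.

Fix $0\le m\le n$. Call the items $1,\ldots,m$ *small* and the others *large*. Let $h_j(\pi)$ be the number of small items in the first $j$ ranks, and let $h=(h_0,\ldots,h_n)$.

**Proposition 2 (Tilting).** *Let $P'(\pi)\propto P_{\mathrm{id},t}(\pi)\,G(h(\pi))$, where $G\ge0$ is nondecreasing in each coordinate. Then $\mathbb E_{P'}[S]\ge\mathbb E_{P_{\mathrm{id},t}}[S]$ for every $\mathrm{id}$-decreasing $S$. The inequality is reversed if $G$ is nonincreasing.*

**Proof.** A permutation is determined by the order of its small items, the order of its large items, and the path $h$. The number of inversions between small and large items is $\sum_j(\min(j,m)-h_j)$. Hence the three parts are independent under $P_{\mathrm{id},t}$, and $h$ has weight $W(h)\propto t^{-\sum_jh_j}$.

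The paths form a distributive lattice under $\vee$ and $\wedge$, and $W(h\vee h')W(h\wedge h')=W(h)W(h')$. By the FKG inequality [7], any two nondecreasing functions of $h$ are nonnegatively correlated.

The $l$-th large item precedes the $i$-th small item exactly when $h_{i+l-1}<i$. With the two internal orders fixed, raising $h$ therefore only removes inversions, so $S$ is nondecreasing in $h$. Thus

$$\mathbb E[SG\mid\text{orders}]\ge\mathbb E[S\mid\text{orders}]\;\mathbb E[G].$$

Average over the orders and divide by $\mathbb E[G]$. For nonincreasing $G$, apply FKG to $-G$. $\square$

**Proposition 3 (A flatter geometric law from a random rank).** *For $t\le b\le1$ there is a probability vector $\lambda_{1:n}$ such that*

$$\sum_{j=1}^n\lambda_j\,P_{\mathrm{id},t}(\pi_j=i)=\frac{b^{i-1}}{Z_n(b)},\qquad i=1,\ldots,n.\tag{4}$$

**Proof.** For $b=t$ take $\lambda_1=1$, and for $b=1$ take $\lambda$ uniform. Otherwise $b=t^\gamma$ with $0<\gamma<1$.

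For $c>0$, form a random set $A_c$ by including each item $i$ independently with probability $t^i/(t^i+c)$. Given $|A_c|=m$, a set $A$ has probability proportional to $t^{\sum_{i\in A}i}$. This is also the law of $\{\pi_1,\ldots,\pi_m\}$ under $P_{\mathrm{id},t}$, because placing $A$ first creates $\sum_{i\in A}i-\binom{m+1}2$ inversions with its complement. Therefore

$$\frac{t^i}{t^i+c}=\sum_m\Pr[|A_c|=m]\,P_{\mathrm{id},t}(\pi^{-1}(i)\le m)=\sum_{j=1}^n\Pr[|A_c|\ge j]\,P_{\mathrm{id},t}(\pi_j=i).$$

Integrate over $(0,\infty)$ against $c^{\gamma-1}dc$. The integrals converge since $\Pr[|A_c|\ge j]\le\min(1,n/c)$. The substitution $c=t^ic'$ shows that the left side becomes a positive constant times $t^{\gamma i}=b^i$. Rescaling gives (4) with $\lambda_j\ge0$, and summing (4) over $i$ gives $\sum_j\lambda_j=1$. $\square$

### 3.3 Changing the first stage

**Proposition 4 (One stage).** *If $a\le t\le b$, then $P_{(a,t,\ldots,t)}\succeq P_{(t,t,\ldots,t)}\succeq P_{(b,t,\ldots,t)}$.*

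**Proof.** In each case we choose a kernel that commutes with relabeling the items, and show that every term of (3) is nonnegative. It suffices to treat the term $\sigma=\mathrm{id}$.

*A sharper first stage.* Let $P=P_{(a,t,\ldots,t)}$, let $Q$ be the Mallows experiment, and let $K$ be the identity. By (2) and Proposition 1, $S_{\mathrm{id}}$ is $\mathrm{id}$-decreasing.

The density of $P_{\mathrm{id}}$ with respect to $Q_{\mathrm{id}}$ is proportional to $(a/t)^{\pi_1}$. This is a nonnegative combination of the indicators $1[\pi_1\le m]$, $1\le m\le n$, and each indicator is $h_1$ for the corresponding $m$. So $P_{\mathrm{id}}$ is a mixture of the tilted distributions of Proposition 2. Hence $\mathbb E_{P_{\mathrm{id}}}[S_{\mathrm{id}}]\ge\mathbb E_{Q_{\mathrm{id}}}[S_{\mathrm{id}}]$.

*A flatter first stage.* Now let $P$ be the Mallows experiment and $Q=P_{(b,t,\ldots,t)}$. The kernel $K$ draws a rank $j$ from the vector $\lambda$ of Proposition 3 and moves the item at that rank to the front. Write its output as $(i,\rho)$, where $i$ is the first item and $\rho$ ranks the others.

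By (4), $i$ has the same law under $P_{\mathrm{id}}K$ and $Q_{\mathrm{id}}$. Fix $i$. Under $Q_{\mathrm{id}}$, the ranking $\rho$ is Mallows with center $\mathrm{id}\setminus i$ and dispersion $t$.

To find its law under $P_{\mathrm{id}}K$, call the items below $i$ small. Inserting $i$ into $\rho$ at rank $j$ puts $j-1-h_{j-1}(\rho)$ large items before it and $i-1-h_{j-1}(\rho)$ small items after it. So $\rho$ has probability proportional to

$$t^{d(\rho,\,\mathrm{id}\setminus i)}\sum_j\lambda_j\,t^{\,j-2h_{j-1}(\rho)}.$$

This is a tilt by a nondecreasing function of $h$.

For fixed $i$, each ratio $Q_\tau(i,\rho)/Q_{\mathrm{id}}(i,\rho)$ is a constant times a ratio of the form (2) on the remaining items. Thus $S_{\mathrm{id}}(i,\cdot)$ is $(\mathrm{id}\setminus i)$-decreasing. Apply Proposition 2 to $\rho$ and average over $i$. $\square$

### 3.4 Entropy and divergences

**Proposition 5 (More dispersion, less information).** *If $\max_r\alpha_r\le\min_r\theta_r$, then $P_{\vec\alpha}\succeq P_{\vec\theta}$. The same holds for any number of independent rankings with a common center.*

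**Proof.** We first show that $\succeq$ is preserved when a common first stage is added. By (1),

$$D_\Phi(P_{(c,\vec\beta)})=\sum_{i=1}^nD_{\Phi_i}(P_{\vec\beta}),\qquad\Phi_i(u)=\Phi\Big(\Big(\frac{c^{\sigma^{-1}(i)-1}}{Z_n(c)}\,u_{\sigma\setminus i}\Big)_{\sigma}\Big),$$

where the $i$-th experiment on the right ranks the items other than $i$. The map inside $\Phi$ is linear and preserves $\vee$ and $\wedge$. So each $\Phi_i$ is convex, homogeneous and submodular, which proves the claim.

Choose $t$ with $\max_r\alpha_r\le t\le\min_r\theta_r$. Induction on $n$, trivial for $n=1$, gives

$$P_{\vec\alpha}\succeq P_{(\alpha_1,t,\ldots,t)}\succeq P_{(t,\ldots,t)}\succeq P_{(\theta_1,t,\ldots,t)}\succeq P_{\vec\theta}.$$

The outer relations follow from the claim and the induction hypothesis. The inner ones are Proposition 4.

For several rankings, replace them one at a time. Fixing the outcomes of the others multiplies each coordinate $v_\sigma$ by a positive constant, which again preserves the three properties of $\Phi$. $\square$

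**Corollary 6.** *Let $\max_r\alpha_r\le\min_r\theta_r$, and fix the number of observed rankings.*

1. *For any two centers, every $f$-divergence is at least as large under $\vec\alpha$ as under $\vec\theta$. Equivalently, the $\vec\theta$ experiment restricted to these two centers is a garbling of the $\vec\alpha$ experiment.*
2. *For every prior, the mutual information between the center and the data is at least as large under $\vec\alpha$.*
3. *For every prior and every $k$, the best list of $k$ guesses is at least as likely to contain the center under $\vec\alpha$.*

**Proof.** Apply Proposition 5 to the measures of Section 2.3. The equivalence in the first statement is Blackwell's theorem for two hypotheses. $\square$

The argument also orders the inversions themselves.

**Corollary 7 (Nested inversions).** *Under the same condition, $\pi\sim P_{\sigma,\vec\alpha}$ and $\pi'\sim P_{\sigma,\vec\theta}$ can be coupled so that $I_\sigma(\pi)\subseteq I_\sigma(\pi')$.*

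**Proof.** Take $\sigma=\mathrm{id}$. By Strassen's theorem [17], it suffices to show that the expectation of any $\mathrm{id}$-decreasing function does not increase along the chain in the proof of Proposition 5. For the outer steps, condition on the first item and use induction. For the inner steps, use Proposition 2: $(\alpha_1/t)^{\pi_1}$ is a nonnegative combination of the indicators $1[\pi_1\le m]$, and $(\theta_1/t)^{\pi_1}$ is one of the indicators $1[\pi_1>m]$. $\square$

## 4 Exact garbling of a Mallows ranking

We now drop submodularity. The answer involves the partial theta function

$$\Gamma_x(z)=\sum_{m\ge0}(-1)^mx^{\binom m2}z^m,\qquad0<x<1.$$

We use the following published fact ([10]; [13, Theorem 4 and Figure 1], where $\Psi(x,u)=\Gamma_x(-xu)$). The largest $x$ for which all zeros of $\Gamma_x$ are real is $x_*=0.309249\ldots$. The zeros of $\Gamma_{x_*}$ are positive, and it has a double zero at $z_*=2.3203\ldots$. Let $\kappa=1/x_*=3.2336\ldots$.

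Since $\Gamma_{x_*}$ is entire of order zero,

$$\Gamma_{x_*}(z)=(1-z/z_*)^2\prod_l(1-z/z_l).\tag{5}$$

The reciprocals of all the zeros sum to $1$, so every $z_l>7$.

**Proposition 8 (Sharp constant for garbling).** *If $\theta_r\ge\kappa\alpha$ for all $r$, then $P_{\vec\theta}$ is a garbling of the Mallows experiment with dispersion $\alpha$, for every $n$. This is false for any constant smaller than $\kappa$, even when all $\theta_r$ are equal.*

**Proof idea.** There is only one candidate kernel, and the issue is its sign. Its entries obey an alternating recursion, which we compare with the recursion for the coefficients of $1/\Gamma_{x_*}$.

### 4.1 A recursion for the kernel

For $0<\alpha<1$ the matrix $V(\sigma,\rho)=\alpha^{d(\sigma,\rho)}$ is invertible [18, 3], a fact applied to Mallows mixtures in [14]. The unique solution of $P_{\sigma,\alpha}K=P_{\sigma,\vec\theta}$ for all $\sigma$ is

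$$K(\rho,\pi)=Z(\alpha)\sum_\sigma V^{-1}(\rho,\sigma)P_{\sigma,\vec\theta}(\pi).$$

Its rows sum to one because the rows of $V$ sum to $Z(\alpha)$. By relabeling, we only need the signs in the row $\rho=\mathrm{id}$.

For positive weights $\mathbf x=(x_{ab})_{a<b}$, define

$$u_{\mathbf x}(\sigma)=\prod_{(a,b)\in I_{\mathrm{id}}(\sigma)}\frac{x_{ab}}\alpha,\qquad f(\mathbf x)=\sum_\sigma V^{-1}(\mathrm{id},\sigma)\,u_{\mathbf x}(\sigma).$$

In (1), each inverted pair contributes the dispersion at the earlier of its two ranks in $\pi$. Hence $K(\mathrm{id},\pi)=Z(\alpha)P_{\mathrm{id},\vec\theta}(\pi)f(\mathbf x)$, where

$$x_{ab}=\begin{cases}\alpha p_a&\text{if }w_a<w_b,\\ \alpha/p_b&\text{if }w_a>w_b,\end{cases}\tag{6}$$

with $w_a=\pi^{-1}(a)$, $p_a=\theta_{w_a}$ and $\theta_n=1$.

For an interval $B=(i,j]$ of items, let $f_B$ be $f$ computed on those items. Let $\bar f_B$ be the same quantity for the *dual* weights $\bar x_{ab}=\alpha^2/x_{ab}$, and put $g_B=\bar f_B\prod_{a<b\in B}x_{ab}$. All three equal $1$ if $|B|\le1$. We abbreviate $f_{(0,k]}$ to $f_k$.

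The next identity is a variant of the alternating formula of Bożejko and Speicher [3, Lemma 2.6].

**Proposition 9 (Recursion).** *For $k\ge1$,*

$$\sum_{j=0}^k(-1)^{k-j}f_j\,g_{(j,k]}=0.\tag{7}$$

**Proof.** For a function $u$ on $\mathbb S_k$, set

$$\Lambda_j(u)=\alpha^{\binom{k-j}2}\sum_{\sigma',\sigma''}V^{-1}(\mathrm{id},\sigma')\,V^{-1}(\mathrm{rev},\sigma'')\,u(\sigma'\sigma'').$$

Here $\sigma'$ ranks $(0,j]$, $\sigma''$ ranks $(j,k]$, and $\sigma'\sigma''$ is their concatenation.

Reversing both arguments preserves $V^{-1}$. On $m$ items, if $\tilde\sigma$ is the reversal of $\sigma$, then $\alpha^{\binom m2}u_{\mathbf x}(\tilde\sigma)=u_{\bar{\mathbf x}}(\sigma)\prod x_{ab}$. Therefore $\Lambda_j(u_{\mathbf x})=f_jg_{(j,k]}$.

It remains to check $\sum_j(-1)^j\Lambda_j=0$ on the basis $u=\alpha^{d(\cdot,\tau)}$, $\tau\in\mathbb S_k$. The distance $d(\sigma'\sigma'',\tau)$ is the sum of the distances within the two intervals and the number of inversions of $\tau$ between them. So $\Lambda_j(u)$ equals $\alpha^{d(\mathrm{id},\tau)}$ if

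$$\tau^{-1}(1)<\dots<\tau^{-1}(j)\quad\text{and}\quad\tau^{-1}(j+1)>\dots>\tau^{-1}(k),$$

and is zero otherwise. This condition holds either for no $j$, or exactly for $j=\tau_k-1$ and $j=\tau_k$. Those two terms cancel. $\square$

Below, $e$ denotes an interval of two items, with weight $x_e$. Equation (7) and its dual give

$$g_e=1-f_e=\frac{x_e-\alpha^2}{1-\alpha^2}.\tag{8}$$

### 4.2 Proof of Proposition 8: positivity

The hypothesis implies $\alpha\le x_*$. Fix $n$. For $0\le L\le\ln(x_*/\alpha)$, let $\mathcal A_L$ be the compact set of all weights of the form (6) on at most $n$ items, with arbitrary distinct $w_a$ and $|\ln p_a|\le L$. All these weights are at most $x_*$, and the largest $L$ covers the weights we need.

The set $\mathcal A_L$ is closed under restriction to intervals, under duality, and under reversing the order of the item labels. The last two operations replace $p$ by $1/p$. The last leaves $f$ unchanged, because reversing both labels and ranks is an isometry that fixes $\mathrm{id}$. We claim that throughout $\mathcal A_L$,

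$$f_{k-1}/z_*\le f_k\le f_{k-1},\qquad2\le k\le n.\tag{9}$$

This implies $f_n>0$, as required.

At $L=0$ we have $f_k/f_{k-1}=1/Z_k(\alpha)\in(1-\alpha,1)$, so (9) holds strictly. By continuity and compactness, it suffices to show that *whenever (9) holds on $\mathcal A_L$, it holds there strictly*. So assume (9). By the closure properties, $f_B$ and $\bar f_B$ lie in $(0,1]$ and do not increase when $B$ grows.

**The upper inequality.** Put $T_m=g_{(k-m,k]}f_{k-m}>0$. Then (7) reads $f_k=f_{k-1}-T_2+T_3-\cdots$, and $T_{m+1}\le x_*^mz_*T_m<T_m$. Hence $f_{k-1}-T_2\le f_k<f_{k-1}$.

By (8), $T_2\le1-f_{(k-2,k]}$. Summing over $k$ and passing to the dual weights gives

$$1-\bar f_B\le\sum_{e\subseteq B}(1-\bar f_e).\tag{10}$$

**Deficits.** For $|B|=m\ge2$, let

$$y_B=\prod_{a<b\in B}\frac{x_{ab}}{x_*},\qquad\varepsilon_B=1-\frac{g_B}{x_*^{\binom m2}}=1-y_B\bar f_B\in[0,1].$$

We show that

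$$\varepsilon_B\le c_m\sum_{e\subseteq B}\varepsilon_e,\qquad c_m=\max\Big(m-1,\frac{\kappa+1}2\Big).\tag{11}$$

Suppose first that $w$ has no interior local minimum on $B$, so that it increases and then decreases. By (6), each $x_{ab}$ equals $x_{a,a+1}$ if $w_a<w_b$, and $x_{b-1,b}$ otherwise. Each adjacent pair is used at most $m-1$ times in this way. With (10) and $y_B\le y_e$,

$$\varepsilon_B=1-y_B+y_B(1-\bar f_B)\le\sum_{e\subseteq B}\big[(m-1)(1-y_e)+y_e(1-\bar f_e)\big]\le(m-1)\sum_{e\subseteq B}\varepsilon_e.$$

Otherwise, the pairs $e,e'$ on the two sides of a local minimum satisfy $x_ex_{e'}=\alpha^2$. Thus $x_e+x_{e'}\le x_*+\alpha^2/x_*$, and (8) gives

$$g_e+g_{e'}\le\frac{x_*+(\kappa-2)\alpha^2}{1-\alpha^2}\le\frac{2x_*}{1+x_*},$$

since the middle expression increases with $\alpha\le x_*$. So $\varepsilon_e+\varepsilon_{e'}\ge2/(\kappa+1)$, and (11) follows from $\varepsilon_B\le1$.

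**The lower inequality.** Write $(1-z/z_*)/\Gamma_{x_*}(z)=\sum_l\nu_lz^l$. By (5), multiplying this series by $1-z/z_*$ leaves nonnegative coefficients. Hence $\nu_0=1$ and $\nu_l\ge\nu_{l-1}/z_*>0$.

By (7), for $1\le j\le n$ the coefficient of $z^j$ in $\Gamma_{x_*}(z)\sum_if_iz^i$ is $\sum_{i\le j-2}(-1)^{j-i}x_*^{\binom{j-i}2}\varepsilon_{(i,j]}f_i$. Multiplying by $\sum_l\nu_lz^l$ gives

$$f_k-\frac{f_{k-1}}{z_*}=\nu_k+\sum_{B\subseteq(0,k],\,|B|\ge2}(-1)^{|B|}x_*^{\binom{|B|}2}\varepsilon_BW_B,\qquad W_{(i,j]}=f_i\nu_{k-j}.\tag{12}$$

For $e\subseteq B$ we have $W_B\le z_*^{|B|-2}W_e$, and each $e$ lies in at most $m-1$ intervals of size $m$. Discard the even intervals of size at least four, and apply (11) to the odd ones. The sum in (12) is then at least

$$\sum_ex_*\varepsilon_eW_e\Big[1-\sum_{m=3,5,\ldots}(m-1)\,c_m\,x_*^{\binom m2-1}z_*^{m-2}\Big].$$

Use $x_*<0.31$, $z_*<2.33$ and $c_3<2.12$. The term $m=3$ is below $0.95$, the term $m=5$ is below $0.006$, and each later term is less than a thousandth of the preceding one. The bracket is positive, so $f_k-f_{k-1}/z_*\ge\nu_k>0$. This proves (9). $\square$

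### 4.3 Proof of Proposition 8: optimality

Fix $x\in(x_*,1)$, and take all $\theta_r=\alpha/x$ and $\pi=\mathrm{rev}$. Then $x_{ab}=x$ and $\bar x_{ab}=\alpha^2/x$.

For $k\ge2$, equation (7) and its dual form a linear system for $(f_k,\bar f_k)$ with determinant $1-\alpha^{k(k-1)}$. By induction, both unknowns have limits as $\alpha\to0$. The dual equation gives $\bar f_k\to1$. Equation (7) then gives $f_k\to\mu_k(x)$, where

$$\sum_k\mu_k(x)z^k=1/\Gamma_x(z).$$

It suffices to show that some $\mu_n(x)$ is negative whenever $x$ is slightly larger than $x_*$.

Termwise differentiation gives $x\,\partial_x\Gamma=\frac12z^2\partial_z^2\Gamma$, which is positive near $(x_*,z_*)$ by (5). Also $\Gamma_{x_*}>0$ on $[0,3]\setminus\{z_*\}$. So for $x$ slightly above $x_*$, the function $\Gamma_x$ is positive on all of $[0,3]$. By Hurwitz's theorem it still has a complex zero in $|z|<3$.

The series $\sum_k\mu_k(x)z^k$ therefore has a radius of convergence $R<3$ and is not singular at $z=R$. By Pringsheim's theorem, some $\mu_n(x)<0$. For this $n$ and all small $\alpha$, we get $K(\mathrm{id},\mathrm{rev})<0$. $\square$

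The polynomial $\mu_n$ is the Möbius polynomial of the monoid of positive braids on $n$ strands. Flores and González-Meneses [6] proved that the growth rates of these monoids tend to the same constant $\kappa$.

## 5 Examples

**Example 1 (Coordinatewise order is not enough).** Let $n=3$ and $J(t)=\frac{1-t}{1+t}\ln\frac1t$. The chain rule gives

$$KL\big(P_{\mathrm{id},\vec\theta}\,\|\,P_{[2,1,3],\vec\theta}\big)=\frac{(1+\theta_1)J(\theta_1)+\theta_1^2J(\theta_2)}{Z_3(\theta_1)},$$

$$KL\big(P_{\mathrm{id},\vec\theta}\,\|\,P_{[1,3,2],\vec\theta}\big)=\frac{(\theta_1+\theta_1^2)J(\theta_1)+J(\theta_2)}{Z_3(\theta_1)}.$$

With $\theta_2=0.1$, the first rises from about $0.467$ to $0.628$ as $\theta_1$ goes from $1/2$ to $1$. With $\theta_2=1$, the second is positive for $0<\theta_1<1$ and tends to zero with $\theta_1$. So Proposition 5 fails under the weaker hypothesis $\alpha_r\le\theta_r$, whether the dispersions decrease or increase with rank.

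**Example 2 (A decision that favors the noisier ranking).** Let $n=3$. A bet pays $c_\sigma=-40,16,2,-5$ when $d(\sigma,\mathrm{id})=0,1,2,3$, and may be declined after seeing one Mallows ranking. Under the uniform prior, its value is $D_\Phi/6$ with $\Phi(v)=\max(0,c^Tv)$.

At $t=1/2$, the sum $\sum_\sigma c_\sigma t^{d(\pi,\sigma)}$ is negative for $\pi=\mathrm{id}$ and zero for the other five rankings, so the bet is worthless. At $t=0.6$ and $\pi=\mathrm{rev}$, the sum is $-40t^3+32t^2+4t-5=0.28$, so the bet has positive value. Thus submodularity cannot be dropped from Proposition 5, and that proposition cannot be proved by data processing.

## 6 Discussion

When the ranges of their dispersions are ordered, two GMMs are ordered for testing, for recovering the center, and for conditional entropy. The proof never evaluates these quantities. It uses only the stagewise construction and the monotone likelihood ratios (2) of the Mallows model between them. Corollary 7 and (2) also apply to specific estimators. For instance, the probability that $\sigma$ is the unique Kemeny consensus [9] of a sample is at least as large under $\vec\alpha$ as under $\vec\theta$.

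The condition of Proposition 5 is sufficient, and we have not characterized the comparable pairs of GMMs whose ranges overlap. Proposition 8 applies when $\alpha\le1/\kappa$, and its constant is optimal uniformly in $n$ and $\alpha$, not for each separately. Finally, a garbling between ordered Mallows models always exists for two candidate centers and can fail for six. We do not know whether it can fail for three.

## References

[1] I. Benjamini, N. Berger, C. Hoffman and E. Mossel. Mixing times of the biased card shuffling and the asymmetric exclusion process. *Trans. Amer. Math. Soc.* 357, 2005.

[2] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.

[3] M. Bożejko and R. Speicher. Completely positive maps on Coxeter groups, deformed commutation relations, and operator spaces. *Math. Ann.* 300, 1994. arXiv:funct-an/9408002.

[4] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. System Sci.* 63, 2001.

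[5] M. A. Fligner and J. S. Verducci. Multistage ranking models. *J. Amer. Statist. Assoc.* 83, 1988.

[6] R. Flores and J. González-Meneses. On the growth of Artin–Tits monoids and the partial theta function. arXiv:1808.03066, 2018.

[7] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 1971.

[8] L. Györfi and T. Nemetz. $f$-dissimilarity: a generalization of the affinity of several distributions. *Ann. Inst. Statist. Math.* 30, 1978.

[9] J. G. Kemeny. Mathematics without numbers. *Daedalus* 88, 1959.

[10] O. Katkova, T. Lobova and A. Vishnyakova. On power series having sections with only real zeros. *Comput. Methods Funct. Theory* 3, 2003.

[11] J. Kleinberg and M. Raghavan. Algorithmic monoculture and social welfare. *Proc. Natl. Acad. Sci.* 118, 2021.

[12] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, North-Holland, 1977.

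[13] V. P. Kostov and B. Shapiro. Hardy–Petrovitch–Hutchinson's problem and partial theta function. *Duke Math. J.* 162, 2013. arXiv:1106.6262.

[14] A. Liu and A. Moitra. Efficiently learning mixtures of Mallows models. *FOCS*, 2018.

[15] C. L. Mallows. Non-null ranking models. I. *Biometrika* 44, 1957.

[16] M. Meilă. The entropy and crossentropy of Generalized Mallows Models. arXiv:2503.17521, 2025.

[17] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[18] D. Zagier. Realizability of a model in infinite statistics. *Comm. Math. Phys.* 147, 1992.
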